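# Clocked stopping times and lower bounds for parallel Markov programming

Claude

*Autonomous unpublished manuscript*

**Summary:** Markov decision problems with time-dependent data resist parallel solution, even when the number of states is polylogarithmic in the horizon $H$ and an error of $1/3$ is allowed. If the decision sets may be large, every procedure in which the stages exchange messages of polynomial length needs $H^{1/3-\delta}$ rounds, for any fixed $\delta>0$. For explicitly listed data, evaluating the operator of a clock-dependent stopping time is as hard as any computation that uses polynomial time and polylogarithmic space.

## 0. Introduction.

Wessels [1] attaches an optimization operator $U_\tau$ to each stopping time $\tau$, and asks for which $\tau$ it is easy to evaluate. If stopping depends only on the last transition, the evaluation is a stationary problem of about the original size, however long $\tau$ lasts. We study the next case, in which stopping may also depend on the clock. This leads to problems with $N$ states and $H$ different stages. Backward induction solves them in $H$ consecutive steps. The question is whether a long stopping time really requires a long chain of consecutive steps.

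Two kinds of procedure try to avoid such a chain:

- those that compose the operators of neighbouring time intervals ([2], [3]);
- those that treat all stages simultaneously and then coordinate the results, as policy iteration does ([4], [5]).

For deterministic problems the first kind achieves polynomial work and polylogarithmic parallel time [2]. Matrix multiplication does the same for chains without decisions. One might hope that the general problem can be approximated with work polynomial in $N$ and $H$, and parallel time polynomial in $N$ and $\log H$.

We give two negative results. Both concern time-dependent data, an additive error of $1/3$, and $N$ bounded by a power of $\log H$.

The first is unconditional (theorem 3.1). Give each stage its own processor, allow unlimited computation, and let each processor publish polynomially many bits per round. If the decision sets may be polynomially larger than the messages, then $H^{1/3-\delta}$ rounds are necessary. The power of $\log H$ depends on $\delta$. The bound covers policy improvement combined with value determination or with any other processing of the decisions found.

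The second concerns explicit data (theorem 4.1). Every language in SC, the class of simultaneous polynomial time and polylogarithmic space, reduces to approximating $U_\tau0$ for one elementary stationary process. The entire instance is carried by $\tau$. The procedure hoped for above would therefore give $\mathrm{SC}\subseteq\mathrm{NC}$, where NC is the class of polynomial work and polylogarithmic parallel time. This inclusion is an open problem and is generally disbelieved.

The hardness results in [2] and [6] concern exact values. Hardness of approximation comes from public-coin interactive proofs ([7], [8], [9]), with the controller as prover and the verifier's memory as state. Used directly, these need a number of states that grows at least polynomially with the number of steps checked, because the errors of the steps accumulate. Nemirovski [10] has a cube-root bound on rounds in convex optimization, but for an oracle that couples all variables. To our knowledge, neither of our results was known for polylogarithmically many states.

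The main tool is the observation that a process can store information in the time at which it acts (lemma 1.2). A subprocess can then be repeated, to reduce its error, at an additive cost in states. The other ingredients are borrowed. Fingerprints and the merging of polynomial claims come from [9] and [11], and the pointer chasing argument follows [12]. Recursive verification of small-space computations occurs in [13], and nested amplification in narrow branching programs in [14].

Logarithms are to base 2.

## 1. Stopping times and staged processes.

For a stationary Markov decision process with state space $S$, rewards $r$ and a bounded stopping time $\tau$, put
$$(U_\tau v)(x)=\max E\Big(\sum_{n<\tau}r(x_n)+v(x_\tau)\ \Big|\ x_0=x\Big).$$
Here and below, decision rules may depend on the whole history.

**Definition 1.1.**

a. A *clocked stopping time* of length $H$ is given by sets $T_0,\dots,T_{H-1}\subset S^2$, with $T_{H-1}=S^2$. It equals the first $n\ge1$ with $(x_{n-1},x_n)\in T_{n-1}$.

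b. The *coin process* with $N$ positions has states $(i,c)$, with position $i\in\{0,\dots,N-1\}$ and coin $c\in\{0,1\}$. A decision is a position $j$. It leads to $(j,0)$ or $(j,1)$, each with probability $1/2$. The reward is 1 in position 0 and zero elsewhere.

Our constructions are easier to describe in the following form.

**Definition 1.2.** A *staged process* of length $H$ has finite state sets $S_0,\dots,S_H$. For $t<H$, each state of $S_t$ has a finite set of decisions, and each decision has a probability law on $S_{t+1}$. These data form *stage* $t$. In a state without decisions the process stops and earns nothing. The *width* is $\max_t|S_t|$.

Given an initial state and a set of accepting states in $S_H$, the *value* is the maximal probability of arriving in an accepting state.

**Lemma 1.1.** Let a staged process have length $H$, width $N$ and at most $A$ decisions per state. Suppose that each decision determines the next state as a function of $b\ge1$ fair coin tosses. Then its value equals $(U_\tau0)(x_0)$ for the coin process with $N(2^b+1)+1$ positions, a state $x_0$, and a clocked stopping time $\tau$ of length $H(A(b+1)+1)+2$.

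**Proof.** Besides position 0, use positions "waiting in $i$", "done in $j$" and "tossing $(i,\sigma)$", where $\sigma$ is a bit string of length less than $b$. Start by waiting in the initial state. We list the permitted moves; all other transitions belong to $T_t$.

For each stage and each decision number $a\le A$, take a block of $b+1$ steps.

- In the first step of the block, "waiting in $i$" may move to "tossing $(i,\emptyset)$", provided decision $a$ is available in $i$.
- In the other steps, "tossing $(i,\sigma)$" with coin $c$ must move to "tossing $(i,\sigma c)$". If $\sigma c$ has length $b$, it must move instead to "done in $j$", where $j$ is the successor determined by $i$, $a$ and $\sigma c$.
- Throughout the block, waiting and done positions may remain where they are.

After the $A$ blocks, one step turns "done in $j$" into "waiting in $j$" and stops everything else. After the last stage, accepting states may move to position 0. One step later the process stops.

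A forbidden entry into position 0 earns nothing, since only times $n<\tau$ are rewarded. The coins used by a decision are tossed after it has been chosen. The other coins merely allow randomized decisions, which do not raise the value. Hence the two values agree. ∎

**Remark.** In this construction the reward is earned at one fixed time $n$. A discount factor $\beta$, as in [1], just multiplies the value by $\beta^n$.

We will need to run a process while remembering a label. Taking a product of state spaces would multiply the width. The next lemma multiplies the length instead.

**Lemma 1.2.** Let $W$ be a staged process of length $h$ and width $N$, with state sets $S_0,\dots,S_h$. Let $\Lambda$ be a finite set of labels. There is a staged process from $\Lambda\times S_0$ to $\Lambda\times S_h$ which, apart from forced waiting, runs $W$ on the second component and preserves the first. Its length is $|\Lambda|h$, and its width is at most
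$$N+|\Lambda|\,(|S_0|+|S_h|).$$
Each of its stages consists of one stage of $W$ and waiting moves.

**Proof.** Order the labels, and give each a slot of $h$ consecutive stages. The state $(\ell,i)$ waits until slot $\ell$ begins. It then runs through $W$ from $i$, using the intermediate states of $W$ *without a label*.

Only paths with label $\ell$ use these states during slot $\ell$. The last stage of the slot can therefore restore the label: a transition of $W$ to $j\in S_h$ becomes a transition to a finished state $(\ell,j)$. That state waits until the end.

At any time we need one state set of $W$, at most $|\Lambda||S_0|$ pending states, and at most $|\Lambda||S_h|$ finished states. ∎

## 2. Tests and error reduction in staged processes.

**Notations.** Let $X=\{0,1\}^s$. A *claim system* is a set $\mathcal C$ of $K$ claims, with a relation "$u$ satisfies $C$" between $X$ and $\mathcal C$.

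**Definition 2.1.** Let $G:X\to X$. A *test for $G$ with error $\varepsilon$* is a staged process whose first and last state sets are $\mathcal C$, such that for every $u\in X$:

a. from a claim satisfied by $G(u)$, some decision rule arrives with probability 1 in a claim satisfied by $u$;

b. from a claim not satisfied by $G(u)$, every decision rule arrives with probability at most $\varepsilon$ in a claim satisfied by $u$.

**Lemma 2.1.** A test for $G_2$ with error $\varepsilon_2$, followed by a test for $G_1$ with error $\varepsilon_1$, is a test for $G_2\circ G_1$ with error $\varepsilon_1+\varepsilon_2$.

**Proof.** Apply the definition to the first test at $G_1(u)$ and to the second at $u$. For property b, condition on whether $G_1(u)$ satisfies the intermediate claim. ∎

For the rest of this section, let $1\le b\le s$ and $q=2^b$. Let $R$ be the power of two with $20sq\le R<40sq$. A *seed* is an element of $\{1,\dots,R\}$.

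**Lemma 2.2.** There are functions
$$f_{a,r}:X\to\{0,1\}^a,\qquad g_{a,r}:X^2\to\{0,1\}^{b-a}\qquad(0\le a\le b,\ 1\le r\le R)$$
such that, for each $a$ and a uniformly chosen seed $r$:

a. if $u\ne u'$, then $f_{a,r}(u)=f_{a,r}(u')$ with probability at most $2^{1-a}$;

b. if $(u,w)\ne(u',w')$, then $g_{a,r}(u,w)=g_{a,r}(u',w')$ with probability at most $2^{a+1}/q$;

c. if $u\ne u'$, then for any $w,w'$ both equalities hold with probability at most $2/q$.

**Proof.** Choose all function values independently and uniformly. In each requirement, the number of seeds giving equality is binomial with mean $\mu\ge R/q\ge20s$, and we ask that it be at most $2\mu$. By Chernoff's bound this fails with probability at most $e^{-\mu/3}\le e^{-6s}$. The number of requirements is at most $3(b+1)2^{4s}<e^{6s}$. ∎

Fix such functions. As claims we take the pairs $(r,y)$ with $y\in\{0,1\}^b$, where $u$ satisfies $(r,y)$ if $f_{b,r}(u)=y$. Thus $K=Rq<40sq^2$. To *draw a claim from $u'$* means to choose a fresh uniform seed $r$ and form $(r,f_{b,r}(u'))$.

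**Example 2.1.** Every $F:X\to X$ has a test of length 1 with error $2/q$. In state $C$ the decisions are the $u'$ for which $F(u')$ satisfies $C$, and the next state is a claim drawn from $u'$. For property a, choose $u'=u$. If $F(u)$ does not satisfy $C$, every decision differs from $u$, and lemma 2.2a gives property b.

Concatenation alone can handle only about $q$ maps. We therefore reduce the error before concatenating further, by repeating a test while a label records the controller's earlier assertions. The label starts as a fingerprint of argument and image together, and turns bit by bit into a fingerprint of the argument alone. This keeps the number of labels at $K$.

**Lemma 2.3.** Let $q\ge40$. Let $W$ be a test for $G$ with error $1/5$, length $h$ and width $N$. Then $G$ has a test with error $28b/q$, length $b+1+bKh$ and width at most $N+2K^2$. Apart from the copies of $W$, it does not depend on $G$.

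**Proof.** The controller makes $b+1$ *declarations* $(u_a,w_a)\in X^2$, for $a=0,\dots,b$. Each is the decision of one stage. In declaration 0, the string $w_0$ must satisfy the initial claim.

After declaration $a<b$, the process moves to a state with two components, formed with independent fresh seeds:

- the label $\big(r,f_{a,r}(u_a),g_{a,r}(u_a,w_a)\big)$;
- a claim drawn from $w_a$.

There are $K$ possible labels. Using lemma 1.2, run $W$ from the claim while preserving the label. Declaration $a+1$ must then reproduce the label:
$$f_{a,r}(u_{a+1})=f_{a,r}(u_a),\qquad g_{a,r}(u_{a+1},w_{a+1})=g_{a,r}(u_a,w_a).$$
Moreover, $u_{a+1}$ must satisfy the claim in which $W$ ended. These restrictions depend only on the current state and time.

After declaration $b$, the final state is a claim drawn from $u_b$. The length and width follow from lemma 1.2.

Fix $u$ and put $w=G(u)$. If $w$ satisfies the initial claim, the controller can declare $(u,w)$ every time and use property a of $W$. This proves property a.

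Now let $w$ not satisfy the initial claim, and fix any decision rule. Call declaration $a$

- *wrong* if $u_a\ne u$;
- *half right* if $u_a=u$ and $w_a\ne w$;
- *right* if $(u_a,w_a)=(u,w)$.

Declaration 0 cannot be right. We bound the next step conditionally on the history up to the choice of declaration $a<b$.

Suppose that declaration is wrong. By lemma 2.2a, the probability that $u_{a+1}=u$ is at most $2^{1-a}$. By lemma 2.2c, the next declaration is right with probability at most $2/q$.

Suppose it is half right. The claim drawn from $w_a$ is satisfied by $w$ with probability at most $2/q$. Hence $W$ ends in a claim satisfied by $u$ with probability at most $2/q+1/5\le1/4$, and only then is $u_{a+1}=u$ permitted. By lemma 2.2b, the next declaration is right with probability at most $2^{a+1}/q$.

Let $y_a$ be the probability that declaration $a$ is made, is half right, and has no right predecessor. Then
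$$y_0\le1,\qquad y_{a+1}\le2^{1-a}+y_a/4,$$
so $y_a\le8\cdot2^{-a}$ by induction. The probability that declaration $a+1$ is the first right one is therefore at most
$$\frac2q+y_a\frac{2^{a+1}}q\le\frac{18}q .$$

The final claim can be satisfied by $u$ in only three ways: some declaration is right; none is right and the last is half right; or the last is wrong and the final fingerprints coincide. The total probability is at most $(18b+8+2)/q\le28b/q$. ∎

**Theorem 2.1.** Suppose $L=\lfloor q/(140b)\rfloor\ge1$. Let $d\ge1$ and $J=L^d$. For any maps $F_1,\dots,F_J:X\to X$ there is a test for $F_J\circ\dots\circ F_1$ such that:

a. its error is $28b/q$;

b. its length is less than $(sq^3)^d$, and its width is at most $3dK^2$;

c. each state has at most $4^s$ possible decisions, and the state sets and the laws of these decisions do not depend on the maps;

d. which decisions are available in a stage depends on at most one $F_j$.

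**Proof.** At level 0 use example 2.1. To obtain a test of level $\ell+1$, for $L^{\ell+1}$ consecutive maps, concatenate $L$ tests of level $\ell$. The error is at most $28bL/q\le1/5$, so lemma 2.3 brings it back to $28b/q$.

Each level adds at most $2K^2$ to the width. It multiplies the length by at most $2bKL<sq^3$. Properties c and d hold at level 0 and are preserved by both operations. ∎

## 3. A lower bound for optimization procedures.

**Definition 3.1.** Consider a family of staged processes with common length, state sets, initial state and accepting states. An *$M$-bit procedure* has one processor for each stage, which knows only that stage and the common data.

In each *round*, all processors simultaneously write $M$ bits on a public board. A message may be any function of the processor's stage, the earlier contents of the board, and shared random bits. The answer is any function of the final board and the random bits. Rounds are counted in the worst case.

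We first prove the required form of the pointer chasing bound.

**Lemma 3.1.** Let $F_1,\dots,F_J$ be independent uniformly random maps of $X$ into itself. Put $u_0=0$ and $u_j=F_j(u_{j-1})$. Player $j$ knows $F_j$, and in each round all players simultaneously publish $M'$ bits. After $J-1$ rounds, any guess of the first bit of $u_J$ made from the board is correct with probability at most
$$\tfrac12+J\sqrt{JM'/2^s}.$$

**Proof.** We may fix the shared random bits. Let player $k$ additionally publish $u_k$ in round $k$. This is possible because $u_{k-1}$ is already known. Write $B_k$ for the board after $k$ rounds.

Given the preceding board, each message constrains only its author's map. Hence the maps are conditionally independent given any $B_k$. In particular, in each round only the message of player $k+1$ adds information about $F_{k+1}$. The chain rule for mutual information gives
$$I(F_{k+1};B_k)\le kM'.$$

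Let $\Delta(x)$ be the total variation distance between the uniform law and the law of $F_{k+1}(x)$ given $B_k$. The values $F_{k+1}(x)$ are independent, so $\sum_xI(F_{k+1}(x);B_k)\le kM'$. By the inequalities of Pinsker and Jensen,
$$E\Big(2^{-s}\sum_x\Delta(x)\Big)\le\sqrt{kM'/2^s}.$$

Let $\eta_k$ be the expected distance between the uniform law and the law of $u_k$ given $B_{k-1}$. Then $\eta_1=0$ and $\eta_{k+1}=E\Delta(u_k)$.

The function $\Delta$ is determined by $B_{k-1}$ and the message of player $k+1$ in round $k$. Given $B_{k-1}$, it is therefore independent of $u_k=F_k(u_{k-1})$. Since $0\le\Delta\le1$, replacing $u_k$ by a uniform argument changes the expectation by at most $\eta_k$. Thus
$$\eta_{k+1}\le\eta_k+\sqrt{kM'/2^s}.$$
Summation bounds $\eta_J$, and a guess is correct with probability at most $1/2+\eta_J$. ∎

**Theorem 3.1.** Let $0<\delta<1/3$, let $H$ be sufficiently large, and let $1\le M\le H^{\log H}$. There is a family of staged processes of length $H$ such that:

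a. the width is at most $(\log H)^{6+4/\delta}$, and each state has at most $(HM)^9$ decisions;

b. each value is either 1 or at most $1/4$;

c. any $M$-bit procedure which, for each member, finds the value within $1/3$ with probability at least $2/3$ uses at least $H^{1/3-\delta}$ rounds.

**Proof.** Put $\lambda=\log H$ and
$$s=\lceil\log(100H^4M)\rceil,\qquad b=\lceil\delta^{-1}\log\lambda\rceil,\qquad d=\Big\lfloor\frac{\lambda}{\log(sq^3)}\Big\rfloor,$$
where $q=2^b$. For large $H$ we have $b\le s\le2\lambda^2$, and theorem 2.1 applies.

For each choice of $F_1,\dots,F_J$, take the test of that theorem. Precede it by one stage in which the controller chooses a string with first bit 1 and a claim is drawn from that string. Accept the final claims satisfied by $u_0=0$. The length is at most $(sq^3)^d\le H$; add waiting stages to make it $H$.

a. We have $q\le2\lambda^{1/\delta}$, so the width is at most $3dK^2=O(\lambda^{5+4/\delta})$. The number of decisions is at most $4^s\le(200H^4M)^2$. Both stated bounds follow for large $H$.

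b. If $u_J$ has first bit 1, the controller chooses $u_J$ and obtains value 1. Otherwise the chosen string differs from $u_J$, and the value is at most $(2+28b)/q\le1/4$.

c. Let player $j$ simulate all processors whose stage depends on $F_j$. The messages of the remaining processors can be computed by everybody. This gives a protocol as in lemma 3.1, with $M'=HM$.

Since $J\le H$, a procedure with fewer than $J$ rounds determines the first bit of $u_J$, for random maps, with probability at most
$$\tfrac12+\sqrt{H^4M/2^s}\le\tfrac35 .$$
By b, an approximation within $1/3$ determines that bit. So at least $J$ rounds are necessary.

Finally, $\log(sq^3)\le(3+2\delta)b+1$, while $(\log L)/b\to1$ and $b=o(\lambda)$. Hence
$$\frac{\log J}{\lambda}=\frac{d\log L}{\lambda}\ge\frac1{3+2\delta}-o(1),$$
which exceeds $1/3-\delta$ for large $H$. ∎

We apply this to procedures of the type generated in [1]. Regard a staged process as a stationary process on the pairs $(t,i)$. An *improvement step with lookahead $k$* specifies a function $v$ on these pairs and a set $T$ of transitions. Its stopping time $\tau$ ends at the first transition in $T$, after $k$ steps, or at time $H$, whichever comes first. The step returns $U_\tau v$ and a maximizing decision rule, together with the laws of the decisions used.

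**Corollary 3.1.** Suppose a procedure obtains its information about the process only through improvement steps with lookahead $k$. In each iteration it may perform $H^{(\log H)/2}$ such steps simultaneously. Between iterations it may do any computation on the results.

If it finds the value within $1/3$ for all processes of length $H$ and width at most $(\log H)^{6+4/\delta}$, then for large $H$ it needs at least $H^{1/3-\delta}/k$ iterations in the worst case.

**Proof.** Use the family of theorem 3.1 with $M=\lfloor H^{\log H}\rfloor$. An improvement step consists of $k$ successive one-step maximizations, each performed at all pairs $(t,i)$ at once.

For each maximization, a processor publishes the name of a maximizing decision in each of its states, or the fact that there is none. This takes $2s+1$ bits per state and improvement step, hence at most $M$ bits in total. By theorem 2.1c the names determine the laws, so everybody can compute the resulting vectors exactly. One iteration therefore costs $k$ rounds. ∎

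**Remarks.**

3.1. For $M=\lfloor H^{\log H}\rfloor$, the width in theorem 3.1 is best possible up to the power of $\log H$. If $N\le\frac12\log H$ and $H$ is large, one round suffices. Round all vectors to multiples of $1/(8H)$, and let each processor publish the whole table of its rounded operator. The table has at most $(8H+1)^N$ entries. The operators are nonexpansive in the sup norm, so the total error is at most $1/8$.

3.2. Large decision sets are unavoidable in definition 3.1, since a small stage can be published at once. Lemma 1.1 converts them into time. Theorem 3.1 thus also holds for the coin process with polylogarithmically many positions, when each of $H$ processors holds a long run of consecutive sets $T_t$.

## 4. Stopping times and computations in small space.

We now list all data explicitly and count the computation.

**Definition 4.1.** An instance of $\mathrm{STOP}_c$ consists of a clocked stopping time of length $H$ for the coin process with $N\le(\log H)^c$ positions, and a state $x_0$. The sets $T_t$ are given as tables. It is promised that $(U_\tau0)(x_0)$ is either 1 or at most $1/4$, and one must decide which.

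The declarations of section 2 are too numerous to be listed. We therefore change to the polynomial claims of [9] and [11].

**Notations.** Let $\mathbb F$ be the field with $q=2^b\ge4$ elements, and let $Z\subset\mathbb F$ have $D$ elements. Index the $s=D^m$ bits of $u$ by $Z^m$. For $p\in Z^m$, let $\chi_p$ be the polynomial of degree less than $D$ in each variable which is 1 at $p$ and 0 on the rest of $Z^m$. Put $\hat u=\sum_pu_p\chi_p$.

A claim is a pair $(z,y)\in\mathbb F^m\times\mathbb F$, satisfied by $u$ if $\hat u(z)=y$. Thus $K=q^{m+1}$. Put $\rho=3mD/q$.

**Lemma 4.1.** Up to four claims can be merged into one by a single stage with at most $q^{3mD+1}$ decisions and $b$ coin tosses, such that for every $u$:

a. if $u$ satisfies all the claims, some decision ensures that it satisfies the result;

b. otherwise, under every decision, $u$ satisfies the result with probability at most $\rho$.

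**Proof.** Repeating a claim if necessary, call them $(z_i,y_i)$ for $i=1,\dots,4$. Fix distinct $\alpha_1,\dots,\alpha_4\in\mathbb F$. Let $\gamma:\mathbb F\to\mathbb F^m$ be the curve of degree at most 3 with $\gamma(\alpha_i)=z_i$.

A decision is a polynomial $P$ of degree at most $3mD$ with $P(\alpha_i)=y_i$. The result is $(\gamma(r),P(r))$, with $r$ uniform in $\mathbb F$.

In case a, choose $P=\hat u\circ\gamma$. In case b, every permitted $P$ differs from $\hat u\circ\gamma$, so the two agree in at most $3mD$ points. ∎

An *instruction* is an assignment $u_i:=\mathrm{NAND}(u_j,u_l)$, regarded as a map of $X$ into itself.

**Lemma 4.2.**

a. Each instruction has a test of length 1 with error $\rho$, using at most $8q^{3mD+1}$ decisions per state and $b$ coin tosses.

b. A test for $G$ with error $\varepsilon$, length $h$ and width $N$ yields one with error $\varepsilon^2+\rho$, length $2Kh+1$ and width at most $N+2K^2$.

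**Proof.** a. If the instruction turns $u$ into $w$, then
$$\hat w(z)=\hat u(z)+\chi_i(z)\big(\mathrm{NAND}(u_j,u_l)-u_i\big).$$
In state $(z,y)$, a decision consists of three bits $a_1,a_2,a_3$ and a polynomial for merging the claims
$$(i,a_1),\quad(j,a_2),\quad(l,a_3),\quad\big(z,\ y-\chi_i(z)(\mathrm{NAND}(a_2,a_3)-a_1)\big).$$
The bits can be chosen so that $u$ satisfies all four claims if and only if $\hat w(z)=y$. Now use lemma 4.1.

b. Starting from a claim $C$, run the test while preserving the label $C$ by lemma 1.2. Call the result $C_1$. Run the test again from $C$, now preserving the label $C_1$, and call the result $C_2$. Finally merge $C_1$ and $C_2$.

Property a of a test is preserved. If $G(u)$ does not satisfy $C$, the bound $\varepsilon$ holds for the second run conditionally on the first. So $u$ satisfies both $C_1$ and $C_2$ with probability at most $\varepsilon^2$. Merging adds at most $\rho$. ∎

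**Theorem 4.1.**

a. For each $c$, the problem $\mathrm{STOP}_c$ can be solved in simultaneous polynomial time and polylogarithmic space.

b. Each language in SC reduces in logarithmic space to $\mathrm{STOP}_c$ for some $c$.

**Proof.** a. Use backward induction, with a rounding error of at most $1/(8H)$ in each step. The values are at most $H$, so $O(N\log H)$ bits of storage suffice. The total error is at most $1/8$.

b. We use the standard simulation of small space by narrow circuits (see [15]). For a language in SC there are a constant $k$ and a logarithmic space map with the following property. An input of length $n$ is sent to a list of $J=n^{O(1)}$ instructions on $O(\log^kn)$ bits. Started from 0, these end with first bit 1 if and only if the input belongs to the language.

To obtain the list, keep two copies of the machine's configuration and repeatedly compute one from the other. The input symbol is found by comparing the head position with each of its possible values in turn. We may assume that $n$ is large. Using a spare bit, we may also add idle instructions, so assume $J\ge n$.

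*Parameters.* Take $D=\lceil\sqrt{\log n}\,\rceil$ and $m=2k+1$, so that $D^m$ bits suffice. Let $q$ be the least power of 16 with $q\ge(12mD)^2$, and put $L=q^{1/4}$. Then $q=O(\log n)$ and $4\rho\sqrt q\le1$. Consequently
$$(2\rho L)^2+\rho\le2\rho .$$
Pad the list to length $L^d$, where $d=\lceil\log_LJ\rceil$.

*Construction.* At level 0 use lemma 4.2a. At each further level, concatenate $L$ tests of the preceding level and apply lemma 4.2b. By the last inequality, the error remains at most $2\rho\le1/4$.

Start the test of level $d$ in the claim that the first bit equals 1. Accept the final claims satisfied by 0, which are those with $y=0$. The value is 1 for inputs in the language and at most $1/4$ for the others.

*Size.* Each level multiplies the length by at most $3KL\le L^{4m+6}$. So the length is at most $(LJ)^{4m+6}=n^{O(1)}$. The width is at most $K+2dK^2=(\log n)^{O(1)}$. The number of decisions per state is at most
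$$8q^{3mD+1}=2^{O(\sqrt{\log n}\,\log\log n)}\le n,$$
and each uses $b=\log q$ coin tosses. Lemma 1.1 now gives a clocked stopping time of length $H$, with $n\le H\le n^{O(1)}$, on $(\log n)^{O(1)}$ positions. This is an instance of $\mathrm{STOP}_c$ for a constant $c$.

*Uniformity.* A state of the staged process is named by a level, a tag from a fixed finite set, and at most two claims. A time index has $O(\log n)$ bits. Successive divisions by the lengths of the tests recover, level by level, the current run, slot and place in the concatenation. They end at a merging stage or at the number of an instruction.

These data determine whether a given state waits or acts, and which labels are dropped or restored. A decision has $O(\log n)$ bits, and its effect is computed by arithmetic in a field of $O(\log n)$ elements. Hence each entry of each table $T_t$ can be computed in logarithmic space. ∎

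**Corollary 4.1.**

a. All the problems $\mathrm{STOP}_c$ can be solved in NC if and only if $\mathrm{SC}\subseteq\mathrm{NC}$.

b. Suppose that $U_\tau0$, for clocked stopping times of the coin process, can be approximated within $1/3$ by circuits of size $(NH)^{O(1)}$ and depth $N^{O(1)}H^{o(1)}$. Then every language in SC has circuits of polynomial size and depth $n^{o(1)}$.

**Proof.** Logarithmic space reductions have uniform circuits of polynomial size and depth $O(\log^2n)$. Both parts now follow from theorem 4.1. ∎

**Remark.** The linear program for $U_\tau0$ has coefficients $0,\pm\frac12,\pm1$, and each constraint involves two consecutive times. Its variables therefore interact along a path decomposition of width less than $4N$. Programs of such small width can be solved in nearly linear sequential time [16]. By theorem 4.1b they cannot all be approximated within $1/3$ in NC, unless $\mathrm{SC}\subseteq\mathrm{NC}$.

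**Conclusion.** Once a stopping time may consult the clock, its operator can carry out any polynomial-time computation in polylogarithmic space. This remains true with few states and at constant accuracy.

Two questions are left open. First, we have not determined the best exponent in theorem 3.1. Path following with one barrier per stage takes about $\sqrt{NH}$ Newton steps [17], which points to a value between $1/3$ and $1/2$. Second, our constructions use time-dependent data in an essential way. They do not settle the case of stationary data with $\tau\equiv H$.
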